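# Reaching the Minimizer with Summable Stepsizes: Proximal Iterations and Finite-Time Extinction for Singular Diffusions with Nonnegative Data

Claude

*Autonomous unpublished manuscript*

For the convex energies that generate the singular $p$-Laplace equation and the (fractional) fast diffusion equation on $\mathbf R^d$, we determine the nonnegative starting points from which an exact diagonal proximal algorithm can reach the minimizer with summable stepsizes. The answer is a capacity inequality. It does not depend on how the uniformly elliptic coefficients vary along the iterations. For a fixed energy we find the threshold for the stepsizes up to a constant factor, and we show that the same inequality is necessary and sufficient for the gradient flow to vanish in finite time. For the total variation, a Morrey bound plays this role and gives finite termination.

## Introduction

Let $\{f_n\}$ be proper, lower-semicontinuous convex functions on a real Hilbert space $H$, all with the same set $\mathcal S$ of minimizers. A point $x_0\in H$ and positive stepsizes $\{\lambda_k\}$ determine the exact *diagonal proximal sequence*

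$$y_k:=\frac{x_{k-1}-x_k}{\lambda_k}\in\partial f_k(x_k),\qquad k\ge1. \tag{1}$$

As in [21], we write $\sigma_n=\sum_{k=1}^n\lambda_k$ and $\overline{x_n}=\sigma_n^{-1}\sum_{k=1}^n\lambda_kx_k$.

The usual convergence theory requires $\sigma_n\to\infty$. Peypouquet [21, Section 3] asked whether $\mathcal S$ can still be attained when $\sigma=\sum\lambda_k$ is finite, provided $x_0$ is close to $\mathcal S$ or $\sigma$ is large. For $f_n\equiv f$ he showed that this is impossible if $\nabla f$ is Lipschitz. It is possible if $f$ has sharp minima, the condition behind the finite termination theorems of [24] and [12]. His Example 3.3 shows that in infinite dimension the obstruction may be a quantity, there $\sup_k k(x_0)^k$, which the distance to $\mathcal S$ does not control.

We identify this quantity for classical energies that fall under neither alternative. The models are $\frac1p\int|\nabla u|^p$ on $L^2(\mathbf R^d)$ and $\frac1p\int|u|^p$ on $\dot H^{-\gamma/2}(\mathbf R^d)$, where $1<p<2$, $0<\gamma\le2$ and $\gamma<d$. With $m=p-1$, their gradient flows from nonnegative data solve

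$$\partial_tu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)\qquad\text{and}\qquad\partial_tu+(-\Delta)^{\gamma/2}u^m=0.$$

Except for at most one value of $p$ in each model, dilations show that the infimum of the energy on the unit sphere of $H$ is zero. Arguments based on growth around $\mathcal S$, such as those in [7], are therefore unavailable.

In continuous time the question becomes: which solutions vanish in finite time? Put $\gamma=p$ in the first model, and suppose $r=d(2-p)/\gamma>1$. It is sufficient that the initial datum be in $L^r$ (see [4], [15] and [9]), or in weak $L^r$ for the second-order equations [25]. For those equations, the local mass estimates of [14] and [10] show that a Morrey bound is necessary. We know of no earlier condition that is both necessary and sufficient.

Let $G$ be the Riesz potential of order $\gamma$, and let $\kappa(x_0)$ be the best constant in

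$$G\big[(Gx_0)^{1/m}\big]\le\kappa^{1/m}\,Gx_0<\infty\quad\text{a.e.}$$

For $x_0\ge0$ we prove the following.

- The minimizer can be reached with summable stepsizes if and only if $\kappa(x_0)<\infty$. The energies may have measurable, uniformly elliptic coefficients that change arbitrarily with $n$.
- If $f_n\equiv f$, the sequences that reach it are described, up to a constant factor, by comparing $\kappa(x_0)$ with an explicit geometric mean of the stepsizes.
- The extinction time of the gradient flow is comparable to $\kappa(x_0)$.

By a theorem of Maz'ya and Verbitsky [18], finiteness of $\kappa$ is a capacity inequality. It is known to govern Lane–Emden equations with measure data (see [2], [16] and [22]). Sets of zero capacity also enter Pierre's existence theory for fast diffusion [23].

Our results concern exact iterations, nonnegative starting points and the energies specified below. We do not claim a criterion for arbitrary convex functions. Section 1 contains pointwise estimates for the potentials of the iterates, uniform in the stepsizes. The main theorems are in Section 2. Section 3 treats the total variation, where the algorithm terminates.

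## 1. Estimates for the potentials $Gx_n$

In Sections 1 and 2 we fix $1<p<2$, $m=p-1$ and $a\ge1$, and we assume that one of the following holds.

**Hypothesis $\mathbf H_1$:** $H=L^2(\mathbf R^d)$ with $d\ge2$, $\gamma=p$, and $f_n(u)=\int F_n(\xi,\nabla u)\,d\xi$ on $D=\{u\in L^2\mid\nabla u\in L^p\}$. Each $F_n(\xi,\eta)$ is measurable in $\xi$. In $\eta$ it is $\mathcal C^1$, strictly convex, even and $p$-homogeneous, with $a^{-1}|\eta|^p\le F_n\le a|\eta|^p$.

**Hypothesis $\mathbf H_2$:** $H=\dot H^{-\gamma/2}(\mathbf R^d)$ with $0<\gamma\le2$ and $\gamma<d$, and $f_n(u)=\frac1p\int a_n|u|^p$ on $D=H\cap L^p$. Each $a_n$ is measurable, with $a^{-1}\le a_n\le a$.

In both cases $f_n=\infty$ outside $D$, the set $D$ is dense, and $\mathcal S=\{0\}$. In particular, $\|x_n\|$ is nonincreasing. The letter $C$ denotes constants depending only on $d,p,\gamma,a$. Inequalities between functions hold almost everywhere. Any statement about $x_0$ also applies to the sequence restarted at a later iterate.

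For a measure $u\ge0$ and a function $U\ge0$ set

$$Gu(\xi)=(-\Delta)^{-\gamma/2}u(\xi)=c_{d,\gamma}\int|\xi-\zeta|^{\gamma-d}\,du(\zeta),\qquad\Phi(U)=G(U^{1/m}).$$

Let $\kappa(u)\in[0,\infty]$ be the least constant with $\Phi(Gu)\le\kappa(u)^{1/m}Gu$. We put $\kappa(u)=\infty$ unless $Gu$ is finite a.e.

We first recall why the proximal maps preserve order. Under $\mathbf H_1$, put $A_k=\nabla_\eta F_k$. Then $A_k\cdot\eta\ge a^{-1}|\eta|^p$ and $|A_k|\le C|\eta|^m$, and (1) reads

$$\int(x_k-x_{k-1})v+\lambda_k\int A_k(\xi,\nabla x_k)\cdot\nabla v=0\qquad\text{for all }v\in D. \tag{2}$$

Let $\{x_k'\}$ come from another starting point. Subtracting the equations, taking $v=\min\{(x_k-x_k')^+/\varepsilon,1\}$ and letting $\varepsilon\to0$, we get

$$\int(x_k-x_k')^+\le\int(x_0-x_0')^+. \tag{3}$$

For $L\ge0$, the choice $v=(x_k-L)^+$ shows that $x_0\le L$ implies $x_k\le L$. The *truncations* of $x_0\ge0$ are the functions $\min\{x_0,i\}\mathbf 1_{B(0,i)}$. Their iterates increase to $x_k$ as $i\to\infty$. By nonexpansiveness, they converge in $H$ uniformly in $k$.

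Under $\mathbf H_2$, the operator $G$ is the duality isomorphism from $H$ onto $\dot H^{\gamma/2}\subset L^{2d/(d-\gamma)}$. The nonnegative elements of $H$ are the measures of finite energy, and (1) gives

$$Gx_{k-1}-Gx_k=\lambda_ka_k|x_k|^{m-1}x_k. \tag{4}$$

Suppose $x_0\le x_0'$ and put $v=G(x_0-x_1)-G(x_0'-x_1')$. By (4), $v$ lies in $\dot H^{\gamma/2}\cap L^{p/m}$ and has the sign of $x_1-x_1'$. The scalar product $\mathcal E$ of $\dot H^{\gamma/2}$ is a Dirichlet form. Approximating $v^+$ in this intersection by nonnegative test functions, we obtain $0\le\mathcal E(v,v^+)\le-\int(x_1-x_1')v^+$. Hence $x_1\le x_1'$.

From now on $x_0\ge0$, so every $x_k\ge0$. We shall also use the following fact:

$$\text{if }u_i\ge0,\ u_i\to u\text{ in }H\text{ and }Gu_i\le W,\text{ then }Gu\le W. \tag{5}$$

Under $\mathbf H_1$ this is Fatou's lemma. Under $\mathbf H_2$, a subsequence of $\{Gu_i\}$ converges a.e.

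The first lemma uses De Giorgi's method. The stepsizes drop out because we only need to examine the indices at which a local energy increases.

**Lemma 1.1.** *Assume $\mathbf H_1$. Let $x_0\in L^1\cap L^\infty$ vanish on a ball $B_R$ of radius $R$, and let $B_{R/2}$ be concentric with it. Then*

$$\sup_k\|x_k\|_{L^\infty(B_{R/2})}\le CR^{-d}\sup_k\int_{B_R}x_k.$$

**Proof.** We claim that some $\nu=\nu(d,p,a)>0$ has the following property. Suppose $B(\zeta,\rho)\subset B_R$ and, for every $k$,

$$x_k\le L\ \text{ on }B(\zeta,\rho),\qquad|\{x_k>L/4\}\cap B(\zeta,\rho)|\le\nu\rho^d.$$

Then $x_k\le L/2$ on $B(\zeta,\rho/2)$ for every $k$.

Rescaling changes the stepsizes but preserves $\mathbf H_1$, so we may take $L=\rho=1$. Put

$$l_i=\tfrac12-2^{-i-2},\qquad B^i=B(\zeta,\tfrac12+2^{-i-1}),\qquad\mu_i=\sup_k|\{x_k>l_i\}\cap B^i|.$$

Fix $i$ and a cutoff function $\phi$, supported in $B^i$ and equal to $1$ on $B^{i+1}$, with $|\nabla\phi|\le C2^i$. Set $z_k=(x_k-l_i)^+$ and $Y_k=\int z_k^2\phi^p$. Convexity gives $(x_k-x_{k-1})z_k\ge(z_k^2-z_{k-1}^2)/2$.

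If $Y_k\ge Y_{k-1}$, equation (2) with $v=z_k\phi^p$ yields $\int A_k\cdot\nabla(z_k\phi^p)\le0$. By Young's inequality,

$$\int|\nabla(z_k\phi)|^p\le C\int z_k^p|\nabla\phi|^p\le C2^{ip}\mu_i.$$

Since $z_k\le1$ on $B^i$, the inequalities of Hölder and Sobolev give

$$Y_k\le\int(z_k\phi)^p\le C2^{ip}\mu_i^{1+p/d}.$$

As $Y_0=0$, induction shows that this bound on $Y_k$ holds for every $k$. Chebyshev's inequality now gives $\mu_{i+1}\le C16^i\mu_i^{1+p/d}$. Thus $\mu_i\to0$ if $\nu$ is small, which proves the claim.

Let $L(r)=\sup_k\|x_k\|_{L^\infty(B_r)}\le\|x_0\|_\infty$ and $E=\sup_k\int_{B_R}x_k$. For $r<r'\le R$, either $4E\le\nu(r'-r)^dL(r')$ and the claim applies, or $L(r')\le CE(r'-r)^{-d}$. In both cases

$$L(r)\le\tfrac12L(r')+CE(r'-r)^{-d}.$$

Iterate this along $r_i=R(1-\theta^i/2)$, where $\theta<1$ is chosen with $\theta^d>1/2$. □

**Lemma 1.2.**

*i) $Gx_n\le C\,Gx_0$ for all $n$.*

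*ii) If $Gx_n\to0$ a.e. along a subsequence, then $x_n\to0$ strongly in $H$.*

**Proof.** Under $\mathbf H_2$, the sequence $\{Gx_n\}$ is nonincreasing by (4). Moreover, $\|x_n\|^2=\int x_nGx_n\le\int x_nGx_1=\int x_1Gx_n$ for $n\geq 1$. Dominated convergence gives *ii*).

Assume $\mathbf H_1$. By truncation, it suffices to prove *i*) for $x_0\in L^1\cap L^\infty$. Fix $\xi$ and put

$$E(r)=\sup_k\int_{B(\xi,r)}x_k,\qquad I=\int_0^\infty E(r)r^{p-d-1}\,dr<\infty.$$

Given $R>0$, let $\{x_k'\}$ start from $x_0\mathbf 1_{\mathbf R^d\setminus B(\xi,R)}$. By (3), $0\le x_k'\le x_k$ and $\int(x_k-x_k')\le\int_{B(\xi,R)}x_0$. Applying Lemma 1.1 to $\{x_k'\}$, we find

$$E(\theta R)\le\int_{B(\xi,R)}x_0+C\theta^dE(R)\qquad\text{for }0<\theta\le\tfrac12.$$

Now $Gu(\xi)$ is a constant multiple of $\int_0^\infty r^{p-d-1}\int_{B(\xi,r)}u\,dr$. Multiplying by $R^{p-d-1}$ and integrating therefore gives

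$$\theta^{d-p}I\le C\,Gx_0(\xi)+C\theta^dI.$$

For small $\theta$ the last term is absorbed. Hence $Gx_n(\xi)\le CI\le C\,Gx_0(\xi)$.

In *ii*), the subsequence tends to $0$ in $L^1_{\rm loc}$. So do the corresponding iterates $x_n'\le x_n$ of any fixed truncation. These are uniformly bounded. Lemma 1.1 on the balls $B(\xi,|\xi|/2)$ also gives $x_n'(\xi)\le C\|x_0'\|_1|\xi|^{-d}$ for large $|\xi|$. They are thus dominated by an $L^2$ function and tend to $0$ in $H$. Since $\|x_n\|$ is nonincreasing, its limit is at most $\|x_0-x_0'\|$, which is arbitrarily small. □

Part *ii*) of the next lemma rests on a variable-stepsize version of the monotonicity estimate of Bénilan and Crandall [5]. Its combination with a potential estimate follows an idea used for the porous medium equation in [6].

**Lemma 1.3.**

*i) $\lambda_1x_1^m\le C\,Gx_0$.*

*ii) If $f_n\equiv f$, then $\sigma_nx_n^m\le C\,Gx_0$ for all $n\ge1$.*

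**Proof.** Under $\mathbf H_1$ we may assume $x_0\in L^1\cap L^\infty$, by truncation. We first show

$$\lambda_kx_k^m\le C\,G\big[(x_{k-1}-x_k)^+\big], \tag{6}$$

which contains *i*). Under $\mathbf H_2$ it follows from (4).

Under $\mathbf H_1$, put $g=y_k^+\in L^1\cap L^\infty$. Let $v\ge0$ minimize $\int(F_k(\xi,\nabla v)-gv)$ among the functions in $L^{dp/(d-p)}$ with gradient in $L^p$. Then $-\operatorname{div}A_k(\xi,\nabla v)=g$. Testing this equation and (2) with $(x_k-v)^+$ shows that $x_k\le v$.

The estimate of Kilpeläinen and Malý [17, Theorem 1.6] states that a nonnegative solution of this equation satisfies

$$v(\xi)\le C\inf_{B(\xi,R)}v+C\int_0^{2R}\Big(r^{p-d}\int_{B(\xi,r)}g\Big)^{1/m}\frac{dr}r.$$

The infimum tends to $0$ as $R\to\infty$. Split the integral into dyadic intervals and use $\sum t_i^{1/m}\le(\sum t_i)^{1/m}$. This gives $v\le C(Gg)^{1/m}$, and (6) follows.

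Now let $f_n\equiv f$. Put $b_0=0$, and let $b_k>0$ solve $b_k-\lambda_kb_k^m=b_{k-1}$. The sequence $\{b_k\}$ increases, so $b_k\le\sigma_kb_k^m$. Concavity gives $b_k^{1-m}-b_{k-1}^{1-m}\ge(1-m)\lambda_k$. Hence

$$(1-m)\sigma_k\le b_k^{1-m}\le\sigma_k. \tag{7}$$

We claim that $b_{k-1}x_k\le b_kx_{k-1}$. This is clear for $k=1$. If it holds for $k$, then $y_k\ge-b_k^{m-1}x_k$. With $c=b_{k+1}/b_k$ we obtain

$$cx_k+\lambda_{k+1}c^my_k\ge\frac{b_{k+1}-\lambda_{k+1}b_{k+1}^m}{b_k}\,x_k=x_k.$$

Since $c^my_k\in\partial f(cx_k)$, the proximal map with stepsize $\lambda_{k+1}$ sends the left-hand side to $cx_k$. It preserves order, so $x_{k+1}\le cx_k$. This proves the claim, and $w_k=x_k/b_k$ is nonincreasing for $k\ge1$.

Let $j$ be the first index with $\sigma_j\ge\sigma_n/2$. By (7), $b_n\le Cb_j$, and so $x_n\le Cx_k$ for $j\le k\le n$. Also, $(x_{k-1}-x_k)^+\le b_n(w_{k-1}-w_k)$ for $j<k\le n$. Summing (6) and using Lemma 1.2, we get

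$$\frac{\sigma_n}2x_n^m\le C\sum_{k=j}^n\lambda_kx_k^m\le C\,G(x_{j-1}+b_nw_j)\le C\,Gx_0.\qquad□$$

We also need an estimate in the opposite direction. Call $(u,w)\in H\times H$ a *$\tau$-outcome* of $x_0$ if it is a limit of pairs $(x_n,\overline{x_n})$ taken from proximal sequences that start at $x_0$ and have $\sigma_n\le\tau$. Both $n$ and the stepsizes may vary.

**Lemma 1.4.** *Every $\tau$-outcome $(u,w)$ of $x_0$ satisfies*

$$\Phi(Gx_0)\le C\big(\Phi(Gu)+\tau^{1/m}Gw\big). \tag{8}$$

*If $u=0$, then $\kappa(x_0)\le C\tau$.*

**Proof.** Under $\mathbf H_2$, equation (4) and Jensen's inequality give $0\le Gx_0-Gx_n\le a\tau(\overline{x_n})^m$. Hence $\Phi(Gx_0-Gx_n)\le(a\tau)^{1/m}G\overline{x_n}$. Pass to a subsequence along which the potentials converge a.e., and apply Fatou's lemma. Since $\Phi(U+V)\le2^{1/m}(\Phi(U)+\Phi(V))$, we obtain (8).

Under $\mathbf H_1$ we test with negative powers, as in [10]. Fix $\alpha\in(0,m)$ with $s:=m(1+\alpha)<1$. Let $B$ be a ball of radius $r$. Take a cutoff function $\phi$, supported in $2B$ and equal to $1$ on $B$, with $|\nabla\phi|\le C/r$. For $\delta>\big(r^{-d}\int_{2B}(\overline{x_n})^s\big)^{1/s}$ put $v_k=x_k+\delta$ and

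$$P=\int_{2B}x_n,\qquad Q=\sigma_nr^{d-p}\delta^m,\qquad I=\sum_{k=1}^n\lambda_k\int\phi^pv_k^{-1-\alpha}|\nabla x_k|^p.$$

Jensen's inequality gives

$$\sum_{k=1}^n\lambda_k\int_{2B}v_k^\beta\le C\sigma_nr^d\delta^\beta\qquad\text{for }0<\beta\le s. \tag{9}$$

By concavity,

$$\sum_{k=1}^n(x_k-x_{k-1})v_k^{-\alpha}\le\frac{v_n^{1-\alpha}-v_0^{1-\alpha}}{1-\alpha}\le\delta^{-\alpha}x_n.$$

Take $v=\phi^pv_k^{-\alpha}$ in (2) and sum over $k$. Young's inequality and (9) yield

$$I\le C\delta^{-\alpha}P+Cr^{-p}\sum_{k=1}^n\lambda_k\int_{2B}v_k^{m-\alpha}\le C\delta^{-\alpha}(P+Q).$$

Next take $v=\phi^p$ in (2). Hölder's inequality and (9) give

$$\int_Bx_0\le P+\frac Cr\,I^{m/p}\Big(\sum_{k=1}^n\lambda_k\int_{2B}v_k^s\Big)^{1/p}\le P+C(P+Q)^{m/p}Q^{1/p}\le C(P+Q).$$

Let $\delta$ decrease to its lower bound, and then pass to the limit in $L^2$. We obtain

$$\int_Bx_0\le C\int_{2B}u+C\tau r^{d-p}\Big(r^{-d}\int_{2B}w^s\Big)^{m/s}. \tag{10}$$

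Write $M_\beta g(\xi)=\sup_{r>0}r^{\beta-d}\int_{B(\xi,r)}g$. Since $M_pu\le C\,Gu$, inequality (10) implies

$$(M_px_0)^{1/m}\le C(Gu)^{1/m}+C\tau^{1/m}\big(M_0(w^s)\big)^{1/s}. \tag{11}$$

The weight $\omega=|\cdot-\xi|^{p-d}$ satisfies $M_0\omega\le C\omega$. For such weights, $g\ge0$ and $t>1$, the theorems of Muckenhoupt and Wheeden [20, Theorem 1] and of Fefferman and Stein [11, Lemma 1] give, respectively,

$$\int(Gg)^t\omega\le C_t\int(M_pg)^t\omega\qquad\text{and}\qquad\int(M_0g)^t\omega\le C_t\int g^t\omega.$$

The constants do not depend on $\xi$, by translation invariance. Integrate (11) against $\omega$, and use these inequalities with $t=1/m$ and $t=1/s$, respectively. The result is (8) at the point $\xi$.

Finally, let $u=0$. Then $Gx_0$ is finite a.e. This is automatic under $\mathbf H_2$. Under $\mathbf H_1$ it follows from (10), which gives $\int_{B(0,r)}x_0\le C\tau\|w\|^mr^{d-p-dm/2}$. Lemma 1.2 and (5) give $Gw\le C\,Gx_0$, so (8) yields $\kappa(x_0)\le C\tau$. □

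## 2. Summable stepsizes and extinction in finite time

It is convenient to have a version of $\kappa$ that is evidently monotone, in the spirit of [16]. For a measurable function $U\ge0$ set

$$[U]=\inf\{t>0\mid\Phi(W)\le t^{1/m}W\text{ for some a.e. finite }W\ge U\}.$$

Then $[U]$ increases with $U$, $[cU]=c^{1-m}[U]$ for $c>0$, and $[Gx]\le\kappa(x)$.

**Lemma 2.1.** *Let $U\ge0$ be finite a.e., let $V,Z\ge0$, and let $K,\tau>0$.*

*i) If $\Phi(U)\le K(\Phi(Z)+\tau^{1/m}V)$, then $[U]\le(K+1)^m\big([Z]+\tau^{1-m}[V]^m\big)$.*

*ii) Let $\{\Lambda_i\}_{i\ge0}$ be positive and bounded. Suppose that $U_0=U$, $0\le U_{i+1}\le\Phi(KU_i/\Lambda_i)$, and*

$$K[U]<\Pi:=\prod_{i\ge0}\Lambda_i^{(1-m)m^i}.$$

*Then $U_i\le c_iW$, where $W$ is finite a.e. and $c_i\to0$.*

**Proof.** *i*) We may assume that $[Z]$ and $[V]$ are finite. Take a.e. finite functions $W_1\ge Z$ and $W_2\ge V$ with $\Phi(W_i)\le t_i^{1/m}W_i$. The function $W=\max\{U,W_1,\tau W_2/t_2\}$ satisfies

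$$\Phi(W)\le(K+1)\big(t_1^{1/m}W_1+\tau^{1/m}W_2\big)\le(K+1)\big(t_1^{1/m}+\tau^{(1-m)/m}t_2\big)W.$$

Raise the constant to the power $m$ and take the infimum over $t_1$ and $t_2$.

*ii*) Take an a.e. finite $W\ge U$ with $\Phi(W)\le t^{1/m}W$ and $Kt<\Pi$. By induction $U_i\le c_iW$, where $c_0=1$ and $c_{i+1}=(Ktc_i/\Lambda_i)^{1/m}$. Therefore

$$c_i^{m^i}=\prod_{k<i}(Kt/\Lambda_k)^{m^k}\longrightarrow(Kt/\Pi)^{1/(1-m)}<1.$$

Since $m^i\to0$, it follows that $c_i\to0$. □

Let $f$ be one of the energies under consideration, and let $x(t)$ solve $-\dot x\in\partial f(x)$ with $x(0)=x_0$. Its *extinction time* is $T(x_0)=\inf\{t\ge0\mid x(t)=0\}\in[0,\infty]$. By [8], the piecewise constant interpolants of the proximal sequences with $n$ steps of size $t/n$ converge to $x(\cdot)$ uniformly on $[0,t]$.

**Theorem 2.2.** *Assume $\mathbf H_1$ or $\mathbf H_2$, with $f_n\equiv f$. For every $x_0\ge0$ in $H$,*

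$$C^{-1}\kappa(x_0)\le T(x_0)\le C[Gx_0]\le C\kappa(x_0).$$

*In particular, the gradient flow vanishes in finite time if and only if $\kappa(x_0)<\infty$.*

**Proof.** If $x(\tau)=0$ with $\tau>0$, then $\big(0,\tau^{-1}\int_0^\tau x(t)\,dt\big)$ is a $\tau$-outcome of $x_0$. Lemma 1.4 gives the first inequality.

Lemma 1.3 *ii*) and (5) imply

$$Gx(t+\Lambda)\le\Phi\big(C\,Gx(t)/\Lambda\big)\qquad\text{for all }t\ge0,\ \Lambda>0.$$

Apply Lemma 2.1 *ii*) with $U_i=Gx\big((1-2^{-i})\tau\big)$ and $\Lambda_i=2^{-i-1}\tau$, so that $\Pi=2^{-1/(1-m)}\tau$. If $\tau>C[Gx_0]$, then $U_i\le c_iW$ with $c_i\to0$. By (5), $Gx(\tau)=0$, and so $x(\tau)=0$. □

Neither $\kappa(x)$ nor $[Gx]$ depends on $f$. Hence these two quantities are comparable for every $x\ge0$ in $H$.

We turn to a summable sequence $\{\lambda_k\}$. Integers $0=n_0<n_1<\cdots$ divide it into blocks with sums $\Lambda_i=\sigma_{n_{i+1}}-\sigma_{n_i}$. Define

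$$\Theta=\sup_{\{n_i\}}\ \prod_{i\ge0}\Lambda_i^{(1-m)m^i},\qquad\Theta_0=\prod_{i\ge0}\lambda_{i+1}^{(1-m)m^i}.$$

The exponents add up to $1$, so $0\le\Theta_0\le\Theta\le\sigma$.

**Theorem 2.3.** *Assume $\mathbf H_1$ or $\mathbf H_2$. Let $x_0\ge0$ and $\sigma<\infty$.*

*i) If $x_n\to0$ strongly, then $\kappa(x_0)\le C\Theta$.*

*ii) If $C\kappa(x_0)\le\Theta_0$, then $x_n\to0$ strongly.*

*iii) If $f_n\equiv f$ and $C\kappa(x_0)\le\Theta$, then $x_n\to0$ strongly.*

*In particular, for any given family $\{f_n\}$, some summable sequence of stepsizes leads from $x_0$ to the minimizer if and only if $\kappa(x_0)<\infty$.*

**Proof.** We may assume $x_0\ne0$, so that $\kappa(x_0)>0$.

For *ii*), use blocks of one step. For *iii*), use blocks whose product exceeds $\Theta/2$. In both cases Lemma 1.3 gives $Gx_{n_{i+1}}\le\Phi(C\,Gx_{n_i}/\Lambda_i)$. The conclusion follows from Lemma 2.1 *ii*) and Lemma 1.2 *ii*).

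For *i*), write $\kappa_n=\kappa(x_n)$. The weighted averages of $x_{n+1},x_{n+2},\dots$ converge in $H$, since $\sigma<\infty$ and the iterates are bounded. Thus Lemma 1.4 gives $\kappa_n\le C(\sigma-\sigma_n)$, and $\kappa_n\to0$.

For $j<n$, the weighted average $w$ of $x_{j+1},\dots,x_n$ satisfies $Gw\le C\,Gx_{j+1}$. Lemma 1.2, inequality (8) and Lemma 2.1 *i*) therefore provide a constant $K\ge1$, depending only on $d,p,\gamma,a$, such that

$$\kappa_n\le K\kappa_j\qquad\text{and}\qquad\kappa_j\le K\big(\kappa_n+(\sigma_n-\sigma_j)^{1-m}\kappa_{j+1}^m\big). \tag{12}$$

We now choose the blocks. Given $j=n_i$, let $n=n_{i+1}$ be the first index after $j$ with $\kappa_n\le\kappa_j/(2K)$. Then $\kappa_j\le2K\kappa_{n-1}$. We claim that

$$\kappa_j\le C\Lambda_i^{1-m}\kappa_n^m. \tag{13}$$

If $\kappa_n\le\kappa_{n-1}/(2K)$, then (12) for the pair $(n-1,n)$ gives $\kappa_{n-1}\le2K\lambda_n^{1-m}\kappa_n^m$, and (13) follows. Otherwise $\kappa_{j+1}\le K\kappa_j\le4K^3\kappa_n$. For the pair $(j,n)$, inequality (12) gives $\kappa_j\le2K\Lambda_i^{1-m}\kappa_{j+1}^m$, and (13) follows again.

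Iterating (13), we obtain

$$\kappa_0\le C^{1/(1-m)}\,\kappa_{n_N}^{m^N}\prod_{i<N}\Lambda_i^{(1-m)m^i}.$$

The sequence $\{\kappa_n\}$ is bounded, so letting $N\to\infty$ proves *i*).

The last assertion follows from *i*) and from *ii*) with $\lambda_k=2^{-k}\sigma$ and $\sigma$ large. □

**Example 2.4.** If $\lambda_k$ is proportional to $2^{-k}$ or to $k^{-2}$, then $\Theta_0$, $\Theta$ and $\sigma$ are comparable. Parts *i*) and *ii*) then match for every family $\{f_n\}$.

In general, however, a large $\sigma$ is not enough. Take $\lambda_k=\lambda\exp(-b^k)$ with $b>1$. If $b<1/m$, then $\Theta_0>0$. If $b\ge1/m$, the bound $\Lambda_i\le\sum_{k>i}\lambda_k$ gives $\Theta=0$. In that case no nonzero $x_0\ge0$ leads to the minimizer, whatever the value of $\lambda$. □

To express the criterion geometrically, put $q=1/(2-p)$, the exponent conjugate to $1/m$. For a compact set $E$ let

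$$\operatorname{Cap}(E)=\inf\Big\{\int g^q\ \Big|\ g\ge0,\ Gg\ge1\text{ everywhere on }E\Big\}.$$

Let $\mathcal N(u)\in[0,\infty]$ be the least constant such that $u(E)\le\mathcal N(u)\operatorname{Cap}(E)$ for all compact $E$. For $\gamma q<d$, the theorem of Maz'ya and Verbitsky [18, Theorem 2.1] states that $\kappa(u)$ is comparable to $\mathcal N(u)^{1/q}$ for every Radon measure $u\ge0$. Theorems 2.2 and 2.3 thus give the following.

**Corollary 2.5.** *Assume $\mathbf H_1$ with $p<2d/(d+1)$, or $\mathbf H_2$ with $m<(d-\gamma)/d$. For $x_0\ge0$ in $H$ the following are equivalent:*

*i) the diagonal proximal sequence converges strongly to $0$ for some summable stepsizes;*

*ii) the gradient flow of one, and hence of each, of the $f_n$ vanishes in finite time;*

*iii) $\mathcal N(x_0)<\infty$.*

*Moreover, $C^{-1}\mathcal N(x_0)^{2-p}\le T(x_0)\le C\,\mathcal N(x_0)^{2-p}$.*

**Remark 2.6.** We add three observations.

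(1) The estimate for $T$ extends to every $x_0\ge0$ in $L^1_{\rm loc}$, if the solution is defined as the increasing limit of the flows issued from the truncations of $x_0$. Indeed, both $T$ and $\mathcal N$ are then the suprema of their values on the truncations.

(2) If $\gamma q\ge d$, then $\kappa(x_0)=\infty$ for every nonzero $x_0\ge0$ in $H$. By monotonicity of $[\,\cdot\,]$, it suffices to check this when $x_0$ has compact support. In that case $Gx_0$ is comparable to $|\xi|^{\gamma-d}$ at infinity. If $\kappa(x_0)$ were finite, Fatou's lemma would give $\int(Gx_0)^{1/m}<\infty$, which forces $\gamma q<d$.

(3) For $\gamma q<d$, the Morrey quantity $\sup_{\xi,r}r^{\gamma q-d}\int_{B(\xi,r)}x_0$ does not control the extinction time. A compact set of positive finite Hausdorff measure in dimension $d-\gamma q$ has zero capacity [1, Theorem 5.1.9]. The mollifications of a Frostman measure on it have bounded Morrey quantities, while their values of $\mathcal N$ tend to infinity. □

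## 3. Total variation and algorithm termination

At the endpoint $p=1$, only the sum of the stepsizes matters. In this section $C$ depends only on $d$ and $a$.

**Hypothesis $\mathbf H_3$:** $H=L^2(\mathbf R^d)$ with $d\ge2$, and $f_n(u)=\int a_n\,d|Du|$, with value $\infty$ if $Du$ is not a finite measure. Each $a_n$ is continuous, with $a^{-1}\le a_n\le a$.

For $u\ge0$ we now put $\kappa(u)=\sup_{\xi,r}r^{1-d}\int_{B(\xi,r)}u$. The inequality of Meyers and Ziemer [19] gives a constant $C_0=C_0(d)$ such that

$$\int u|v|\le C_0\,\kappa(u)\,|Dv|(\mathbf R^d) \tag{14}$$

for every $v\in L^2$ of finite variation. Upper bounds for the extinction time of the total variation flow in terms of Lebesgue norms appear in [3] and [13]. A lower bound by the dual norm is given in [7].

**Theorem 3.1.** *Assume $\mathbf H_3$ and let $x_0\ge0$.*

*i) If $x_n\to0$, then $\kappa(x_0)\le C\sigma$.*

*ii) If $\sigma_n>C\kappa(x_0)$, then $x_n=0$.*

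*iii) The gradient flow of each $f_n$ satisfies $C^{-1}\kappa(x_0)\le T(x_0)\le C\kappa(x_0)$.*

**Proof.** Replacing a competitor by its positive part increases neither term of the proximal problem, so $x_k\ge0$. By homogeneity, $\langle y_k,v\rangle\le f_k(v)$ for all $v$, with equality at $v=x_k$. Hence every ball $B$ of radius $r$ satisfies

$$\Big|\int_B(x_0-x_n)\Big|\le C\sigma_nr^{d-1}. \tag{15}$$

This proves *i*).

For *ii*), assume $0<\kappa(x_0)<\infty$. By (15), $N=\max_{0\le k\le n}\kappa(x_k)$ is finite. Fix $\xi$ and $R>0$, and put $\phi=\exp(-|\cdot-\xi|/R)$.

The coarea formula shows that $E=\{x_k>l\}$ satisfies $\langle y_k,\mathbf 1_E\rangle=f_k(\mathbf 1_E)$ for almost every $l>0$. Since $|\nabla\phi|=\phi/R$, the product rule gives

$$\langle y_k,\phi\mathbf 1_E\rangle\ge f_k(\mathbf 1_E)-f_k\big((1-\phi)\mathbf 1_E\big)\ge\frac1a|D(\phi\mathbf 1_E)|(\mathbf R^d)-\frac{2a}R\int_E\phi.$$

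Suppose $l\ge4a^2C_0N/R$. By (14) with $u=x_k$, and because $x_k>l$ on $E$, the right-hand side is at least $(2aC_0N)^{-1}\int_Ex_k\phi$. Therefore $Y_k=\int(x_k-l)^+\phi$ satisfies

$$Y_{k-1}\ge Y_k+\lambda_k\langle y_k,\phi\mathbf 1_E\rangle\ge\Big(1+\frac{\lambda_k}{2aC_0N}\Big)Y_k\qquad\text{for }1\le k\le n.$$

By continuity in $l$, the inequality between the outer terms also holds for $l=4a^2C_0N/R$, which we now fix.

We have $Y_0\le C\kappa(x_0)R^{d-1}$. For $0<\theta\le1$ we also have $\int_{B(\xi,\theta R)}x_k\le Cl(\theta R)^d+eY_k$. Taking the supremum over $\xi$ and $R$, we obtain

$$\kappa(x_k)\le C\theta N+\frac{C\theta^{1-d}\kappa(x_0)}{1+\sigma_k/(2aC_0N)}\qquad\text{for }0\le k\le n. \tag{16}$$

A first choice of $\theta$, with $C\theta\le1/2$, gives $N\le C\kappa(x_0)$. Insert this in (16) and choose a smaller $\theta$. We find a constant $C_1$ such that $\kappa(x_k)\le\kappa(x_0)/2$ whenever $\sigma_k\ge C_1\kappa(x_0)$.

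Suppose now that $x_n\ne0$. By (14), $\lambda_k\ge aC_0\kappa(x_{k-1})$ would imply $x_{k-1}/\lambda_k\in\partial f_k(0)$, and hence $x_k=0$. Thus $\lambda_k\le C\kappa(x_0)$ for every $k\le n$. It follows that the stepsizes up to the first index at which $\kappa$ is halved, or up to $n$ if there is none, add up to at most $C\kappa(x_0)$. Restarting at each such index and summing a geometric series gives $\sigma_n\le2C\kappa(x_0)$. This proves *ii*).

For *iii*), apply *ii*) and (15) to $n$ steps of size $t/n$, and let $n\to\infty$. □
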